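# Asymptotic Accuracy of Accelerated Cross-validation with Total Variation and Its Limits in Fourier Imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the one-fit approximation to leave-one-out (LOO) cross-validation that Obuchi, Ikeda, Akiyama and Kabashima proposed for least squares with $\ell_1$ and isotropic total variation penalties. The measurements are deterministic weighted Fourier coefficients of a periodic image, their number is proportional to the number of pixels, and the noise is Gaussian. Among the observations whose leverage is bounded away from one, we prove that the formula reproduces all but $o(M)$ of the $M$ LOO residuals in two situations. The first is every sampling pattern, when the image is locally stationary. The second is every image of bounded energy per pixel, when the pattern varies slowly with frequency, as in band-limited super-resolution. Neither strong convexity nor stability of the active set is assumed.

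Some condition of this kind is needed. On a fully sampled Fourier matrix with weights arbitrarily close to one, the formula can fail for a positive fraction of the data. Our main tool holds for every measurement matrix: two estimators of this type whose fits are close under Gaussian noise have close hat matrices, with a bound that depends on the dimensions only through their ratio.

## 1 Introduction

Sparse modeling is a standard way to form an image from incomplete measurements. An $\ell_1$ penalty removes faint pixels, and the total variation (TV) [1] merges neighboring pixels into flat regions. In radio interferometry, where the data are Fourier coefficients of the sky, sparse modeling gives resolution beyond the diffraction limit [2].

The penalty weights are usually chosen by cross-validation, whose leave-one-out (LOO) version needs one reconstruction per observation. Extending a formula for the lasso [3], Obuchi, Ikeda, Akiyama and Kabashima [4] approximated the LOO error of the $\ell_1$+TV estimator from a single reconstruction. They soften the TV by a constant $\delta$, linearize, and let $\delta\to0$, assuming that the zero pixels and flat clusters survive the deletion of an observation. They found good numerical agreement on simulated black-hole data and predicted that the approximation would work for most dense matrices, the Fourier matrix among them.

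Formulas of this kind are now called approximate leave-one-out [5, 6]. When the numbers of observations and unknowns are proportional, their accuracy has been proved for smooth penalties [5], the elastic net [7], and group penalties [8, 9]. Recently Bellec [10] treated every finite strongly convex penalty, with explicit rates. These guarantees are established for independent Gaussian rows, and those for nonsmooth penalties require strong convexity. The deterministic bounds of [11] for nonsmooth penalties concern a variant that still solves one nonsmooth problem per observation. None of this covers the setting of [4], where the matrix is a fixed part of the Fourier matrix, the TV terms overlap, and there is no ridge term.

In this paper we treat that setting, with periodic boundaries, frequencies on the grid and Gaussian noise. We prove that the formula is asymptotically correct for almost all observations of leverage bounded away from one, provided that either the image or the frequency coverage is locally translation invariant (Theorem 1). We also show that it can fail when neither is (Theorem 3).

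The main obstacle is that the softening must be removed uniformly in the dimension. Earlier smoothing arguments do this by counting changes of the active set [7]. We instead count solutions of the optimality equations, which gives a bound valid for every matrix (Theorem 2). Combining algebraic counts with integral geometry is classical [12], but we have not seen this dimension-free consequence.

## 2 Problem setting

### 2.1 The estimator and the formula

Pixels are indexed by $j\in\mathbb Z_n^2$, and $N=n^2$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $C$ for constants independent of $n$. The data are
$$y=Ax_0+\sigma\xi\in\mathbb R^M,$$
where $A$ is deterministic, $\sigma>0$, and $\xi$ is a standard Gaussian vector independent of the image $x_0$. Let $a_\mu^\top$ be the $\mu$th row of $A$, and put $G=A^\top A$. With $L_jx=(x_{j+(1,0)}-x_j,\;x_{j+(0,1)}-x_j)$, the penalty is
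$$R(x)=\lambda_1\sum_j|x_j|+\lambda_T\sum_j\|L_jx\|+\frac{\lambda_2}{2}\|x\|^2,\qquad \lambda_1>0,\quad \lambda_T,\lambda_2\ge0 .$$
The case of [4] is $\lambda_2=0$.

Let $\hat x$ be any minimizer of $\frac12\|y-Ax\|^2+R(x)$, and let $\hat x^{\setminus\mu}$ be any minimizer with the $\mu$th observation deleted. The full and LOO residuals are
$$r=y-A\hat x,\qquad \tilde r_\mu=y_\mu-a_\mu^\top\hat x^{\setminus\mu}.$$

Consider the images on which every term of $R$ of the form $|x_j|$ or $\|L_jx\|$ that vanishes at $\hat x$ also vanishes. TV terms are ignored if $\lambda_T=0$. This subspace is spanned by the indicator vectors of the nonzero flat clusters and of the isolated nonzero pixels. Let $Z$ have these vectors as columns, and let $\tilde R$ be $R$ without the vanishing terms. The merged matrices of [4] are
$$\bar A=AZ,\qquad \bar F=Z^\top\big(G+\nabla^2\tilde R(\hat x)\big)Z .$$
With $\bar F^+$ the pseudoinverse, the formula under study is
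$$\tilde r_\mu\approx\frac{r_\mu}{1-h_\mu},\qquad h_\mu=(\bar A\bar F^{+}\bar A^\top)_{\mu\mu}.\tag{1}$$
We call $h_\mu$ the leverage. Half the sum of squares of the left side is the LOO error $\mathcal E_{\rm LOO}$. Half the sum of squares of the right side is its approximation $\mathcal E_{\rm app}$.

### 2.2 Softened penalties and the hat matrix

For $\delta,\eta\ge0$ and $z\in\mathbb R^N$, define
$$R_{\delta,\eta,z}(x)=\lambda_1\sum_j\sqrt{x_j^2+\delta^2}+\lambda_T\sum_j\sqrt{\|L_jx\|^2+\delta^2}+\frac{\lambda_2}2\|x\|^2+\frac\eta2\|x-z\|^2 .\tag{2}$$
We call the system *softened* if $\delta,\eta>0$.

For any penalty (2), the minimal cost $V(y)$ is a Moreau envelope. Hence $r(y)=\nabla V(y)$ does not depend on the choice of minimizer, and both $r$ and $y-r$ are 1-Lipschitz. The *hat matrix* $H=I-\nabla r$ exists almost everywhere, is symmetric, and satisfies $0\preceq H\preceq I$. For $R$ itself, $\|r\|^2\le2V\le\|y\|^2$.

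The cost at any $x$ exceeds its minimum by at least $\frac12\|A(x-\hat x)\|^2$. Therefore two penalties with $R'\ge R$ satisfy
$$\|r'(y)-r(y)\|^2\le2\big(V'(y)-V(y)\big).\tag{3}$$

Let $e_\mu$ be the $\mu$th coordinate vector and put $\psi_\mu(t)=r_\mu(y+te_\mu)$. This function is nondecreasing and 1-Lipschitz. If $y_\mu$ is replaced by $a_\mu^\top\hat x^{\setminus\mu}$, then $\hat x^{\setminus\mu}$ minimizes the full cost. This gives the leaving-out-one identity of Craven and Wahba [13]:
$$\psi_\mu(-\tilde r_\mu)=0 .\tag{4}$$

### 2.3 Main results

A *Fourier matrix* is specified by weights $c_k=c_{-k}\in[0,1]$, $k\in\mathbb Z_n^2$. Each pair $\{k,-k\}$ with $c_k>0$ contributes the two rows
$$\frac{\sqrt2\,c_k}{n}\cos\frac{2\pi k\cdot j}{n},\qquad \frac{\sqrt2\,c_k}{n}\sin\frac{2\pi k\cdot j}{n}.$$
If $k=-k$, it contributes the single row $(c_k/n)\cos(2\pi k\cdot j/n)$. Thus $M\le N$ and $G=\Phi^*\operatorname{diag}(c_k^2)\Phi$, where $\Phi_{kj}=n^{-1}e^{-2\pi ik\cdot j/n}$. Weights in $\{0,1\}$ describe an ordinary sampling mask.

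Let $g=(g_j)$ be i.i.d. standard Gaussian variables. For a finite window $W\subset\mathbb Z^2$ and a bounded Lipschitz function $\phi$ on $\mathbb T^2\times\mathbb R^W$, define the image
$$x^\phi_j=\phi\big(j/n,\;(g_{j+i})_{i\in W}\big).$$
Put $d=(1,0)$. We use one of two conditions as $n\to\infty$.

**(S) Locally stationary image, arbitrary weights.** For every $\varepsilon>0$ there are $W$ and $\phi$, not depending on $n$, and couplings of $x_0$ with $g$, independent of $\xi$, such that $\limsup N^{-1}\mathbb E\|x_0-x^\phi\|^2\le\varepsilon$.

**(C) Slowly varying coverage, arbitrary image.** The image is deterministic with $\|x_0\|^2=O(N)$, and
$$\sum_k|c_{k+d}-c_k|=o(N).\tag{5}$$

Since bounded Lipschitz functions are dense in $L^2$, condition (S) holds for the following images:

- the pixel averages of any fixed square-integrable brightness distribution, with edges allowed;
- i.i.d. pixels with a fixed law of finite variance, such as a spike-and-slab law;
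- a fixed brightness distribution plus a stationary texture that is a square-integrable function of a finite window of $g$.

Equation (5) holds when $c_k=c(k/n)$ for a fixed Riemann-integrable $c$. This includes the discs and annuli of super-resolution.

**Theorem 1.** *Fix $\alpha,\sigma,\lambda_1>0$ and $\lambda_T,\lambda_2\ge0$. Let $A$ run through Fourier matrices with $M\ge\alpha N$, and assume (S) or (C). Then for all $\kappa,\varepsilon>0$ and any choice of minimizers,*
$$\frac1M\,\mathbb E\,\#\Big\{\mu:\ 1-h_\mu\ge\kappa,\ \ \Big|\tilde r_\mu-\frac{r_\mu}{1-h_\mu}\Big|>\varepsilon\Big\}\longrightarrow0 .$$

The restriction $1-h_\mu\ge\kappa$ says that the denominator in (1) is not small, and it can be read off from the full fit.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold in probability.*

1. *For every $\kappa>0$ and every bounded uniformly continuous loss $\ell$, such as a truncated square,*
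$$\frac1M\sum_{\mu:\,1-h_\mu\ge\kappa}\Big|\ell(\tilde r_\mu)-\ell\Big(\frac{r_\mu}{1-h_\mu}\Big)\Big|\to0 .$$
2. *If $\lambda_2>0$, then $1-h_\mu\ge\lambda_2/(1+\lambda_2)$ for all $\mu$. If also $r_\mu^2$, with $\mu$ uniformly random, is uniformly integrable in $n$, then $(\mathcal E_{\rm LOO}-\mathcal E_{\rm app})/M\to0$.*

The next theorem assumes nothing about the matrix.

**Theorem 2.** *Let $A$ be any $M\times N$ matrix. Let $r,H$ and $r',H'$ belong to two penalties of the form (2), with possibly different parameters. Let $m,m'\in\mathbb R^M$ be random vectors jointly independent of $\xi$. If $0<\varepsilon<1$ and*
$$\mathbb E\|r(m+\sigma\xi)-r'(m'+\sigma\xi)\|^2\le\varepsilon^2\sigma^2M,$$
*then*
$$\mathbb E\|H(m+\sigma\xi)-H'(m'+\sigma\xi)\|_F^2\le\varepsilon^2M+\frac{22N+3M}{\log(1/\varepsilon)} .$$

Finally, a dense and well-conditioned Fourier matrix does not by itself guarantee (1).

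**Theorem 3.** *For every sufficiently small $\varepsilon>0$ there are $\sigma,\lambda_T,\gamma>0$ with the following property. Let $\lambda_1=1$ and $\lambda_2=0$, let $n$ be a sufficiently large prime, and take*
$$c_k^2=1-\varepsilon+\varepsilon\cos(2\pi k_1k_2/n).$$
*Then there is a deterministic image with $\|x_0\|^2\le9N$ such that*
$$\frac1M\,\mathbb E\,\#\Big\{\mu:\ 1-h_\mu\ge\tfrac13,\ \ \Big|\tilde r_\mu-\frac{r_\mu}{1-h_\mu}\Big|>\gamma\Big\}\ge\gamma .$$

Here $M=N$, all entries of $A$ are at most $\sqrt{2/N}$ in absolute value, and all singular values lie in $[\sqrt{1-2\varepsilon},1]$.

## 3 Response of the softened system

Formula (1) amounts to one Newton step for Eq (4). It is accurate if the slope $1-H_{\mu\mu}$ of $\psi_\mu$ hardly depends on $y_\mu$. We therefore study
$$\mathcal V=\frac1N\sum_\mu\mathbb E\,\operatorname{Var}_\mu(H_{\mu\mu}),$$
where $\operatorname{Var}_\mu$ is the variance over $\xi_\mu$ with everything else held fixed.

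**Proposition 1.** *Fix $\delta,\eta>0$, and let $A$ run through Fourier matrices. Suppose that either*

*(a) $x_0=x^\phi$ for a fixed $\phi$, and $z=0$; or*

*(b) Eq (5) holds, and $x_0$ and $z$ are arbitrary.*

*Then $\mathcal V\to0$ for the softened system.*

Let $D$ be the Hessian of the softened penalty, and let $D_{ijl}$ be the penalty's third derivatives. Write $i\sim j$ if the two pixels are at $\ell_\infty$ distance at most one. We have $\eta I\preceq D\preceq CI$ and $|D_{ijl}|\le C$. Moreover, $D_{ij}$ and $D_{ijl}$ vanish unless their indices are pairwise related by $\sim$. With $\chi=(G+D(\hat x))^{-1}$, implicit differentiation gives
$$\nabla_y\hat x=\chi A^\top,\qquad H=A\chi A^\top,\qquad\|\chi\|\le1/\eta .$$
Putting $u=\chi a_\mu$, we obtain
$$\Big|\frac{\partial H_{\mu\mu}}{\partial y_\mu}\Big|=\Big|\sum_{i,j,l}D_{ijl}u_iu_ju_l\Big|\le C\|u\|_3^3\le C\|u\|_4^2 .$$

For a random $N\times N$ matrix $X$, define the norm
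$$[X]=\Big(\frac1N\,\mathbb E\sum_{k,j}|X_{kj}|^4\Big)^{1/4}.$$
It is at most $\operatorname{ess\,sup}\|X\|$. The rows of $A\chi$ are bounded multiples of real and imaginary parts of rows of $\Phi\chi$. The Gaussian Poincaré inequality in $\xi_\mu$ therefore gives
$$\mathcal V\le C\,[\Phi\chi]^4.\tag{6}$$
So it suffices to show that the response to a Fourier mode is spread over many pixels.

**Lemma 1.** *Suppose that $\|X\|\le K$ and $\sum_{k,j}(|X_{k,j+d}|-|X_{kj}|)^2\le\theta^2N$, or that the same holds with the row index shifted instead. Then for every integer $1\le p\le n$,*
$$[X]\le Kp^{-1/4}+(Kp\theta)^{1/2}.$$
*In particular, $[X]\to0$ if $K$ is fixed and $\theta\to0$ as $n\to\infty$.*

*Proof.* Let $Y_{kj}=p^{-1}\sum_{s<p}|X_{k,j+sd}|$. Rows of $X$ have norm at most $K$, so $Y_{kj}\le K/\sqrt p$. Also $\|Y\|_F\le K\sqrt N$, whence $[Y]^4\le K^4/p$. The matrix with entries $|X_{kj}|-Y_{kj}$ has entries bounded by $K$ and Frobenius norm at most $p\theta\sqrt N$. Adding the two bounds proves the claim. For shifted rows, transpose. ∎

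*Proof of Proposition 1(b).* Let $\Lambda=\operatorname{diag}(e^{2\pi ij_1/n})$. By (5),
$$\|G\Lambda-\Lambda G\|_F^2=\sum_k(c_{k+d}^2-c_k^2)^2=o(N).$$
Locality of $D$ gives $\|D\Lambda-\Lambda D\|_F\le(2\pi/n)\|D\|_F\le C$. Hence $\|\chi\Lambda-\Lambda\chi\|_F=o(\sqrt N)$, uniformly in $y$.

The entries of $\Phi\chi\Lambda$ have the same moduli as those of $\Phi\chi$, whereas $(\Phi\Lambda\chi)_{kj}=(\Phi\chi)_{k-d,j}$. Lemma 1 and (6) finish the proof. ∎

*Proof of Proposition 1(a).* Choose a constant $\tau>0$ such that $U=I-\tau(G+D(\hat x))$ satisfies $0\preceq U\preceq(1-\tau\eta)I$. Put $X_p=\Phi U^p$. Then
$$\Phi\chi=\tau\sum_{p\ge0}X_p,\qquad [X_p]\le(1-\tau\eta)^p.$$
It is thus enough to prove $[X_p]\to0$ for each fixed $p$. We use induction, starting from $[X_0]=N^{-1/4}$, and treat the fluctuation and the mean of $X_p$ separately.

*The fluctuation.* Both $y$ and $\hat x$ are $C$-Lipschitz functions of the standard Gaussian vector $\omega=(g,\xi)$. Regarding $X_p$ as a function of $\hat x$, we have
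$$\frac{\partial (X_p)_{kj}}{\partial\hat x_l}=-\tau\sum_{q<p}\sum_{i,i'}(X_q)_{ki}\,D_{ii'l}\,(U^{p-1-q})_{i'j}.$$
By locality and the chain rule,
$$\|\nabla_\omega(X_p)_{kj}\|^2\le C_p\sum_{q<p}\sum_i|(X_q)_{ki}|^2\,w^{(q)}_{ij},\qquad w^{(q)}_{ij}=\sum_{i'\sim i}(U^{p-1-q})_{i'j}^2 .$$
The nonnegative matrix $w^{(q)}$ has row and column sums at most 9, so $\|w^{(q)}\|\le9$. We now apply the Gaussian inequality $\mathbb E|f-\mathbb Ef|^4\le C\,\mathbb E\|\nabla f\|^4$ [14] to each entry and sum over $j$ and $k$. This gives
$$[X_p-\mathbb EX_p]^4\le C_p\sum_{q<p}[X_q]^4,$$
which tends to zero by the induction hypothesis.

*The mean.* Let $(S_sx)_j=x_{j-s}$. Translation rotates each cosine–sine pair of rows, so $AS_s=O_sA$ for an orthogonal matrix $O_s$. The vector $\omega^s=(S_sg,O_s\xi)$ has the same law as $\omega$. The images $x^\phi(S_sg)$ and $S_sx^\phi(g)$ differ by at most $C|s|/n$ in each pixel. Thus
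$$\|y(\omega^s)-O_s\,y(\omega)\|\le C|s| .\tag{7}$$
Because $z=0$, the penalty is translation invariant, and $\hat x(O_sy)=S_s\hat x(y)$.

Take $s=d$ and write $S=S_d$. Eq (7) gives $\|\hat x(\omega^d)-S\hat x(\omega)\|\le C$. Locality gives $\|D(x)-D(x')\|_F\le C\|x-x'\|$. Hence $\|U(\omega^d)-SU(\omega)S^\top\|_F\le C$, and so
$$\|(\mathbb EU^p)S-S(\mathbb EU^p)\|_F\le C_p .$$
Now $\Phi S$ equals $\Phi$ with each row multiplied by a phase, while right multiplication by $S$ shifts columns. Lemma 1 applies to $\mathbb EX_p=\Phi\,\mathbb EU^p$ with $\theta=C_p/n$. Therefore $[\mathbb EX_p]\to0$. ∎

## 4 Passing to the singular penalty

### 4.1 The merged Hessian gives the hat matrix

The following identity is a form of the degrees-of-freedom formula of Vaiter et al. [15]. We include a short proof that covers non-unique minimizers and singular $\bar F$.

**Lemma 2.** *For any $A$, almost every $y$, and every minimizer $\hat x$ with penalty $R$, we have $H=\bar A\bar F^+\bar A^\top$. In particular, $h_\mu=H_{\mu\mu}$.*

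*Proof.* Fix one of the finitely many patterns of vanishing terms. The pairs $(y,x)$ in which $x$ is a minimizer with exactly this pattern form a semialgebraic set. Such a set is a finite union of smooth manifolds [16]. By Sard's theorem, for $y$ outside a null set, the projection of each manifold to $y$ is a submersion at every point above $y$.

Consequently $\hat x$ extends to a smooth local family $Zu(y')$ of minimizers with the same pattern. These satisfy
$$Z^\top\big[A^\top(AZu-y')+\nabla\tilde R(Zu)\big]=0.$$
Differentiating gives $\bar F\,\nabla u=\bar A^\top$. Since $\bar F\succeq\bar A^\top\bar A$, we have $\ker\bar F\subset\ker\bar A$. Therefore $H=\bar A\,\nabla u=\bar A\bar F^+\bar A^\top$. ∎

### 4.2 Proof of Theorem 2

A map with small values and a large derivative must take its values many times. We show that the optimality equations have too few solutions for this to happen.

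Let $s$ be uniform on $[-\varepsilon,\varepsilon]$ and independent of everything else. Put
$$f(\xi)=\frac{r(m+\sigma\xi)-r'(m'+\sigma\xi)}{\sigma},\qquad \Psi(\xi)=f(\xi)+s\xi .$$
Then $\nabla f=H'-H$ is symmetric, with eigenvalues $\theta_1,\dots,\theta_M\in[-1,1]$. Also $\mathbb E\|\Psi\|^2\le4\varepsilon^2M$.

*Step 1: counting preimages.* Each square-root term of (2) has the form $\sqrt{\|Lx\|^2+\delta^2}$, where $L$ has one or two rows. Its subgradients are the vectors $L^\top p$ for which there exist real $t,u,v$ with
$$t=u^2,\qquad t^2=\|Lx\|^2+\delta^2,\qquad tp=Lx,\qquad\|p\|^2+v^2=1 .$$
This includes the case $\delta=0$. Optimality of $x$ is therefore expressed by equations of degree at most two in the data and $N+4N+5N=10N$ further unknowns.

Fix $m,m',s$. Each fiber $\Psi^{-1}(b)$ is then the projection of a real algebraic set in $\mathbb R^{20N+M}$ defined by equations of degree at most two. Milnor's theorem [17] states that a subset of $\mathbb R^q$ defined by any number of such equations has at most $2\cdot3^{q-1}$ connected components. A point at which $\nabla\Psi$ exists and is invertible is isolated in its fiber. Distinct isolated points come from distinct components. So each fiber contains at most
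$$\mathcal B=3^{20N+M}$$
such points.

*Step 2: the area formula.* Let $\gamma_\rho$ be the density of $\mathcal N(0,\rho^2I_M)$. The area formula for Lipschitz maps [18] and Step 1 give
$$\int|\det\nabla\Psi(\xi)|\,\gamma_\rho(\Psi(\xi))\,d\xi\le\mathcal B .$$
Hence $\mathbb E\big[\,|\det\nabla\Psi|\,\gamma_\rho(\Psi)/\gamma_1(\xi)\big]\le\mathcal B$. Take $\rho=2\varepsilon$. Then
$$\mathbb E\log\frac{\gamma_\rho(\Psi)}{\gamma_1(\xi)}=-M\log\rho-\frac{\mathbb E\|\Psi\|^2}{2\rho^2}+\frac M2\ge-M\log(2\varepsilon),$$
and Jensen's inequality yields
$$\mathbb E\sum_i\log|\theta_i+s|\le\log\mathcal B+M\log(2\varepsilon).\tag{8}$$

*Step 3: from the determinant to the Frobenius norm.* Direct integration shows that
$$\tfrac12\int_{-1}^1\log|u+v|\,dv\ge\log^+|u|-1\qquad(u\in\mathbb R).$$
This also gives the integrability used in Step 2. Averaging over $s$ in (8), we get
$$\mathbb E\sum_i\log^+\frac{|\theta_i|}{\varepsilon}\le\log\mathcal B+(1+\log2)M\le22N+3M .$$
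For $|\theta|\le1$, convexity of $v\mapsto e^{2v}$ on $[\log\varepsilon,0]$ gives
$$\theta^2\le\varepsilon^2+\frac{\log^+(|\theta|/\varepsilon)}{\log(1/\varepsilon)}.$$
Summing over the eigenvalues proves the theorem. ∎

As an example, let $H^\delta$ belong to $R_{\delta,0,0}$. By (3), the softening changes the residual by at most $2(\lambda_1+\lambda_T)\delta N$ in squared norm. So for $M\ge\alpha N$ and small $\delta$,
$$M^{-1}\,\mathbb E\|H^\delta-H\|_F^2\le C/\log(1/\delta),$$
where $C$ depends only on $\alpha,\sigma,\lambda_1,\lambda_T$. The limit $\delta\to0$ of the hat matrix is thus uniform in the size, the matrix and the image.

## 5 Application to Fourier imaging

### 5.1 Choice of the softening constants

When $\lambda_2=0$, the cost controls only $\|\hat x\|_1$. It is then not obvious that adding a small ridge term changes the fit little. We obtain this by centering the ridge suitably.

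**Lemma 3.** *Under the assumptions of Theorem 1, for every $\varepsilon>0$ there are $\delta,\eta>0$ independent of $n$, deterministic centers $z$, and images $x_0'$ to which Proposition 1 applies, such that the softened residual $r'$ satisfies*
$$\limsup N^{-1}\,\mathbb E\|r(Ax_0+\sigma\xi)-r'(Ax_0'+\sigma\xi)\|^2\le\varepsilon .$$

*Proof.* Under (C), take $x_0'=x_0$. Under (S), take $x_0'=x^\phi$ with $\phi$ accurate enough. Since $r$ is 1-Lipschitz and $\|A\|\le1$, we may then assume $x_0=x_0'$. In both cases there is a constant $K$ such that $y$ is a $K$-Lipschitz function of a standard Gaussian vector $\omega$ and $\mathbb E\|y\|^2\le KN$.

Let $V_{\eta,z}$ be the minimal cost for $R_{0,\eta,z}$. A positive $\delta$ adds at most $(\lambda_1+\lambda_T)\delta N$ to it. By (3), it suffices to make $N^{-1}\mathbb E(V_{\eta,z}-V)$ small, with $z=0$ in case (S). Put
$$\Delta_z=\sqrt{2V_{\eta,z}}-\sqrt{2V}\ge0.$$
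Each square root is an infimum of 1-Lipschitz functions of $y$, so $\Delta_z$ is 2-Lipschitz in $y$. Moreover,
$$\Delta_z^2\le2(V_{\eta,z}-V)\le\Delta_z^2+2\Delta_z\|y\| .\tag{9}$$

*Finding a center.* With probability at least $1/2$ we have $\|y\|^2\le2KN$, and hence $\|\hat x\|_1\le K_1N$ with $K_1=K/\lambda_1$. Round each coordinate of $\hat x$ toward zero to a multiple of $L$. The result $z$ satisfies
$$\|z\|_1\le K_1N,\qquad\|\hat x-z\|^2\le LK_1N,$$
so $\Delta_z^2\le\eta LK_1N$.

Since $\sum_{q\in\mathbb Z}e^{-b|q|}=\coth(b/2)$, the choice $b=\sqrt L$ shows that there are at most $e^{\beta(L)N}$ possible vectors $z$, where
$$\beta(L)=K_1/\sqrt L+\log\coth(\sqrt L/2)\longrightarrow0\qquad(L\to\infty).$$
Thus one deterministic $z$ with $\|z\|_1\le K_1N$ satisfies $\Delta_z^2\le\eta LK_1N$ with probability at least $\frac12e^{-\beta(L)N}$.

Gaussian concentration gives $\mathbb P(\Delta_z\le\mathbb E\Delta_z-t)\le e^{-t^2/8K^2}$ and $\operatorname{Var}\Delta_z\le4K^2$. It follows that
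$$\mathbb E\Delta_z^2\le C\big(\eta L+\beta(L)\big)N+C .\tag{10}$$
Choose $L$ large and then $\eta$ small. By (9), this proves case (C).

*Moving the center to zero under (S).* Translation invariance gives $\Delta_{S_sz}(O_sy)=\Delta_z(y)$. By (7),
$$\Delta_{S_sz}(y(\omega^s))\le\Delta_z(y(\omega))+C|s|.$$
Given $\varepsilon'>0$, Eqs (9) and (10) therefore let us choose $L$, $\eta$ and $\rho\in(0,1)$ such that, for large $n$,
$$\mathbb E(V_{\eta,S_sz}-V)\le\varepsilon'N\qquad\text{for all }s\in\{0,\dots,\lceil\rho n\rceil-1\}^2 .$$
Let $\bar z$ be the average of these translates of $z$. Since $V_{\eta,z}$ is convex in $z$, the same bound holds for $\bar z$. In addition, $\|\bar z\|_\infty\le K_1/\rho^2$.

Let $x$ attain $V_{\eta,\bar z}$. Its original cost exceeds $V$ by at most $\varepsilon'N$ in expectation. Also $\frac\eta2\mathbb E\|x-\bar z\|^2\le\varepsilon'N$, so $\mathbb E\|x\|^2\le C'N$ with $C'$ independent of $n$. Using $x$ as a trial point gives $\mathbb E(V_{\eta',0}-V)\le2\varepsilon'N$ for $\eta'=2\varepsilon'/C'$. ∎

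### 5.2 Proof of Theorem 1 and Corollary 1

Let $H'$ and $\mathcal V'$ belong to the softened system of Lemma 3. Subtracting a conditional expectation is a contraction in $L^2$, so
$$\mathcal V^{1/2}\le\mathcal V'^{\,1/2}+\big(N^{-1}\mathbb E\|H-H'\|_F^2\big)^{1/2}.$$
The first term tends to zero by Proposition 1. By Lemma 3, Theorem 2 and $M\ge\alpha N$, the upper limit of the second term can be made arbitrarily small. Hence $\mathcal V\to0$ for the original penalty $R$.

Draw $\mu$ uniformly at random, and let $q=1-H_{\mu\mu}$. By Lemma 2, $q(y)=1-h_\mu$ almost surely. Let $\bar q$ be the mean of $q$ over $\xi_\mu$. The Gaussian density is bounded below on bounded intervals. So for fixed $L$ and $L'$, on the event $|\xi_\mu|\le L'$,
$$\int_{-L}^L|q(y+te_\mu)-\bar q|\,dt\le C_{L,L'}(\operatorname{Var}_\mu q)^{1/2}.$$
Also $\mathbb E|q(y)-\bar q|^2=(N/M)\,\mathcal V\to0$. Almost surely, $\psi_\mu$ has derivative $q(y+te_\mu)$ for almost every $t$. Since $L'$ is arbitrary, we obtain for every $L$
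$$\sup_{|t|\le L}\big|\psi_\mu(t)-r_\mu-t(1-h_\mu)\big|\to0\quad\text{in probability.}\tag{11}$$

Suppose that $1-h_\mu\ge\kappa$, that $|r_\mu|\le\kappa(L-\varepsilon)$, and that the supremum in (11) is less than $\kappa\varepsilon$. Put $t_*=-r_\mu/(1-h_\mu)$. Then
$$\psi_\mu(t_*-\varepsilon)<0<\psi_\mu(t_*+\varepsilon).$$
By monotonicity, every zero of $\psi_\mu$ lies within $\varepsilon$ of $t_*$. By (4), $-\tilde r_\mu$ is such a zero, whichever LOO minimizer is chosen. Finally, $\mathbb Er_\mu^2\le\mathbb E\|y\|^2/M\le C$, so the condition on $|r_\mu|$ fails with arbitrarily small probability when $L$ is large. This proves Theorem 1.

Part 1 of the corollary follows at once. For part 2, let $\Delta x$ be the change in $\hat x$ caused by a change $\Delta y$ in the data. Strong convexity and $\|A\|\le1$ give
$$\langle\Delta y-A\Delta x,\,A\Delta x\rangle\ge\lambda_2\|\Delta x\|^2\ge\lambda_2\|A\Delta x\|^2 .$$
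So the fit is $(1+\lambda_2)^{-1}$-Lipschitz, and the slope of $\psi_\mu$ is at least $\kappa=\lambda_2/(1+\lambda_2)$. Both sides of (1) are then at most $|r_\mu|/\kappa$ in absolute value. Theorem 1 and uniform integrability finish the proof. ∎

### 5.3 A Fourier matrix on which the formula fails

We now prove Theorem 3. The idea is that a chirp in the weights and a chirp in the support of the image together focus a Fourier mode onto particular pixels. Steps 1–4 take $\lambda_T=0$. Throughout, $\varepsilon$ is small and $n$ is large depending on the fixed parameters.

*Step 1: the image.* Summing over $k$ gives
$$G=I-\varepsilon(I-K),\qquad K_{ij}=\frac1n\cos\frac{2\pi(i_1-j_1)(i_2-j_2)}{n},\qquad\|K\|\le1 .$$
In particular $G\succeq I/2$, and $\hat x$ is 2-Lipschitz in $y$.

Let $\Sigma=\{j:\cos(2\pi j_1j_2/n)>0\}$. Let $s_j$ be independent uniform signs on $\Sigma$, and zero elsewhere. Set
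$$b=\varepsilon/60,\qquad x_0=bs+G^{-1}s .$$
Then $\|x_0\|^2\le9N$. Without noise the minimizer is $bs$, because its residual $\bar r=AG^{-1}s$ satisfies $A^\top\bar r=s$.

With noise, put $w=A^\top r$ and
$$B=\{j:\ |\hat x_j-bs_j|>b/2\ \text{ or }\ |w_j-s_j|>1/4\}.$$
The Lipschitz bounds give $\mathbb E|B|\le C_\varepsilon\sigma^2N$ and $\mathbb E\|r-\bar r\|^2\le\sigma^2N$.

*Step 2: the path.* Let $x(t)$, $w(t)$ and the support $J(t)$ correspond to the data $y+te_\mu$, for $0\le t\le3$. The vector $x(t)$ is the soft thresholding at level 1 of $u(t)=x(t)+w(t)$. We have
$$u(t)-u(0)=ta_\mu+\varepsilon(I-K)\big(x(t)-x(0)\big),$$
so $\|u(t)-u(0)\|_\infty\le3\sqrt2/n+12\varepsilon\le1/2$.

Hence pixels outside $\Sigma\cup B$ stay zero, and $s_jx_j(t)\ge0$ on $\Sigma\setminus B$. Since $\|x(t)-x(0)\|\le6$, at most $144/b^2$ pixels of $\Sigma\setminus B$ vanish at any time. Thus
$$J(t)\subset\Sigma\cup B,\qquad J(0)\supset\Sigma\setminus B,\qquad|J(t)\triangle\Sigma|\le|B|+144/b^2 .\tag{12}$$

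The lasso path is piecewise affine. For almost every $t$, with $J=J(t)$,
$$\dot x_J=G_{JJ}^{-1}a_{\mu J},\qquad\dot\psi_\mu=1-h_\mu(J),\qquad h_\mu(J):=a_{\mu J}^\top G_{JJ}^{-1}a_{\mu J}.$$
Here $h_\mu(J)$ is a diagonal entry of the projection onto the span of the columns in $J$. It increases with $J$, and $\sum_\mu h_\mu(J)=|J|$. Also $h_\mu=h_\mu(J(0))$.

*Step 3: resonant rows.* For $i$ uniform on $\mathbb Z_n^2$, the pair $(i_1i_2/n,\;k\cdot i/n)$ equidistributes in $\mathbb T^2$, uniformly in $k\ne0$. Indeed, each fixed nontrivial Weyl sum has modulus $0$ or $1/n$ for large primes $n$.

Call $\mu$ *resonant* if it is the cosine row of a frequency $k\neq0$ with $\cos2\pi\theta\ge1/2$, where $\theta=k_1k_2/n$. The fraction of resonant rows tends to $1/6$. Choose one representative $k$ for each such row, and attach to the row the pixel $j=(k_2,k_1)\in\Sigma$. Distinct rows receive distinct pixels.

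Since $(i_1-j_1)(i_2-j_2)=i_1i_2-k\cdot i+k_1k_2$, equidistribution gives
$$\sum_{i\in\Sigma}K_{ji}a_{\mu i}=\sqrt2\,c_k\int_{-1/4}^{1/4}\!\int_0^1\cos2\pi(u-v+\theta)\cos2\pi v\;dv\,du+o(1)=\frac{\sqrt2\,c_k}{2\pi}\cos2\pi\theta+o(1).$$
It also gives $\|a_{\mu\Sigma}\|^2=c_k^2/2+o(1)$.

Each summand above is at most $\sqrt2/N$ in absolute value. Furthermore, $G_{JJ}^{-1}=I+\varepsilon(I-K_{JJ})+O(\varepsilon^2)$ in operator norm, and $\sqrt2/(4\pi)>0.11$. So there is an absolute constant $\beta_0>0$ such that, whenever $j\in J$ and $|J\triangle\Sigma|\le\beta_0N$,
$$(G_{JJ}^{-1}a_{\mu J})_j\le-\varepsilon/10,\qquad0.4\le h_\mu(J)\le0.6 .\tag{13}$$
For these $J$, block inversion gives
$$h_\mu(J)-h_\mu(J\setminus\{j\})=\frac{(G_{JJ}^{-1}a_{\mu J})_j^2}{(G_{JJ}^{-1})_{jj}}\ge\frac{\varepsilon^2}{200}.\tag{14}$$

*Step 4: failure for $\lambda_T=0$.* The noiseless residual $\bar r_\mu=c_k^{-2}a_\mu^\top s$ is a sum of independent signs with coefficients $O(1/n)$. Its variance is $1/(2c_k^2)+o(1)$. By the central limit theorem, there is an absolute constant $p>0$ with the following property. For uniformly random $\mu$, with probability at least $4p$,
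$$\mu\text{ is resonant},\qquad s_j=1,\qquad-0.9\le\bar r_\mu\le-0.6 .$$

By (12), the nonnegative numbers $h_\mu(\Sigma\cup B)-h_\mu$ sum to at most $|B|$. Step 1 and Markov's inequality therefore let us fix $\sigma>0$ so small that, with probability at least $2p$, we have in addition
$$|B|\le\beta_0N/2,\qquad j\notin B,\qquad|r_\mu-\bar r_\mu|\le0.1,\qquad h_\mu(\Sigma\cup B)-h_\mu\le\varepsilon^2/2400 .$$

On this event, $t_*=-r_\mu/(1-h_\mu)$ lies in $[3/4,5/2]$. The coordinate $x_j(t)$ is nonnegative and starts at most at $3b/2$. By (12) and (13), it decreases at rate at least $\varepsilon/10$ whenever it is positive. It therefore vanishes for all $t\in[1/4,3]$. Using (12), and (14) with $J=\Sigma\cup B$, we find
$$\psi_\mu(t_*)=\int_0^{t_*}\big(h_\mu-h_\mu(J(t))\big)\,dt\ \ge\ \Big(t_*-\frac14\Big)\frac{\varepsilon^2}{200}-t_*\frac{\varepsilon^2}{2400}\ \ge\ \frac{\varepsilon^2}{800}.$$

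*Step 5: adding the TV.* Mark quantities for $\lambda_T>0$ by a superscript $\lambda$. Using $\hat x$ as a trial point in (3) gives
$$\mathbb E\|r^\lambda-r\|^2\le C\lambda_TN.$$
By Theorem 2 and Lemma 2, $h^\lambda_\mu-h_\mu\to0$ in probability as $\lambda_T\to0$, uniformly in $n$.

The law of $y+te_\mu$ has a density with respect to that of $y$ whose second moment is at most $e^{t^2/\sigma^2}$. By Cauchy–Schwarz, $\psi_\mu^\lambda(t)-\psi_\mu(t)\to0$ in the same sense for each fixed $t$. Both functions are 1-Lipschitz, so this convergence is uniform on $[0,3]$.

We can thus fix $\lambda_T>0$ such that, with probability at least $p$,
$$1-h_\mu^\lambda\ge\frac13,\qquad\psi^\lambda_\mu\Big(-\frac{r^\lambda_\mu}{1-h^\lambda_\mu}\Big)\ge\frac{\varepsilon^2}{1600}.$$
By (4) and the Lipschitz property, the error of (1) is then at least $\varepsilon^2/1600$. Some fixed choice of the signs $s$ attains this probability. Theorem 3 follows with $\gamma=\min(p,\varepsilon^2/2000)$. ∎

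## 6 Conclusion

We have justified the accelerated cross-validation formula of [4] on deterministic Fourier measurements, without a ridge term, when either the image is locally stationary or the coverage varies slowly. The proof never requires the clusters to be unchanged by a deletion. It uses only that the response to a Fourier mode is spread over many pixels, and that the softening can be removed uniformly in the dimension. Theorem 3 shows that the first property can fail even for a dense, nearly orthogonal Fourier matrix.

The results have limits. Theorem 1 gives no rate, so it complements the quantitative bounds for Gaussian designs [9, 10]. It says nothing about leverages near one, or about $o(M)$ exceptional observations. A few strong low frequencies can contribute substantially to a sum of squares, which is why the untruncated LOO error needs the extra assumptions of Corollary 1. Off-grid frequencies and non-Gaussian noise are not treated. Theorem 2, however, holds for every matrix, and so it reduces the analysis of other designs to that of a smooth problem.
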